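# Reversibility can cost exponentially many evaluations in unnormalized testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besag-Clifford e-values are valid for every unnormalized null, however slowly the Markov chain mixes, but they rely on running the chain backwards. We study what this costs when the null is available only through evaluations of its unnormalized mass function. For each $n$, we construct a sampler on $\mathrm{poly}(n)$-bit states that is exactly stationary for every target. On a certain random target, it produces nearly independent draws from a typical start with $\mathrm{poly}(n)$ evaluations. Any sampler that is reversible for every target needs, on average, order $2^n$ evaluations to do the same. Non-reversibility can therefore save an exponential factor, although lifting saves at most about a square root. On most of these targets, every Besag-Clifford e-value of subexponential expected cost under the null has negligible e-power against certain alternatives, while a cheap forward-only e-value is nearly log-optimal. A second construction gives an e-value, valid for every null, that is exponentially cheaper than any properly weighted sampler, reversible or not. The hard targets are artificial, and the lower bounds concern black-box algorithms whose guarantees hold for all targets.

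## 1 Introduction

Let $X$ be an observation in a finite set $\mathcal X$. The null hypothesis is $P=P_g$, where $P_g(x)=g(x)/\sum_y g(y)$ for a nonzero function $g\ge 0$ called the *target*. We can evaluate $g$, but we cannot afford to sum it. An e-variable is a nonnegative statistic $E$ with $\mathbb E^P[E]\le 1$. Its e-power against an alternative $Q$ is $\mathbb E^Q[\log E]$, which is at most $\mathrm{KL}(Q,P)$.

Dombowsky, Engelhardt and Ramdas (2026) simulate $Y^{(1)},\dots,Y^{(M)}$ that are exchangeable with $X$ under the null. For a statistic $T\ge0$, they report the Besag-Clifford e-value

$$\widehat E_M=\frac{(M+1)T(X)}{T(X)+\sum_{m=1}^M T(Y^{(m)})},\qquad 0/0:=0 .$$

The draws come from running a Markov chain backwards from $X$ and then forwards. Validity holds for every $g$, but the e-power depends on how well the chain mixes.

This article asks whether a loss of power can always be blamed on the choice of chain. If some e-value that is valid for every $g$ has power at moderate cost, must a Besag-Clifford e-value have it too? For conditional alternatives, any such e-value requires a reversible move across a cut.

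**Proposition 1.** Let $Q=P(\cdot\mid A)$, and suppose $(X,Y^{(1)},\dots,Y^{(M)})$ is exchangeable when $X\sim P$. For every $T$,

$$\mathbb E^Q[\widehat E_M]\le 1+M\,Q(Y^{(1)}\notin A).$$

*Proof.* Let $G$ be the event that at least one of the $M+1$ points lies in $A$. It is invariant under permutations, so $\mathbb E^P[\widehat E_M\mathbf 1_G]\le P(G)$. Hence

$$P(A)\,\mathbb E^Q[\widehat E_M]\le P(G)\le P(A)+M\,P(X\notin A,\ Y^{(1)}\in A).$$

Exchange $X$ with $Y^{(1)}$ in the last term and divide by $P(A)$. ∎

The same proof applies to $\mathbf 1(\hat p\le\alpha)/\alpha$, where $\hat p$ is the Monte Carlo p-value.

There is a standard reason to expect reversibility to be nearly free. If $U$ is a stationary kernel and $V$ is its time reversal, then $(U+V)/2$ is reversible and carries the same mass as $U$ across every cut. By Cheeger's inequality, its relaxation time is at most of the order of the squared mixing time of $U$. As a statement about cost, this assumes that $V$ is as easy to simulate as $U$. We show that it need not be, and that no other reversible chain can make up the difference.

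A *black-box sampler* maps $X$ to a random state $Y$ and learns about $g$ only by evaluating it. It is *stationary* if, for every target, $X\sim P_g$ implies $Y\sim P_g$. It is *reversible* if, for every target, $X\sim P_g$ implies that $(X,Y)$ is exchangeable.

**Theorem 1.** For every $n\ge3$, there are a set $\mathcal X$ of at most $2^d$ states with $d=O(n^2\log^2 n)$, a partition of $\mathcal X$ into clusters, a stationary black-box sampler $U$, and a random target $g$ with the following properties.

(a) For every realization of $g$, each cluster has probability at most $2^{-n}$, and there is a set $S$ with $P_g(S)\ge 1-2^{-n}$ on which $U$ is fast. Namely, from every $x\in S$, the sampler stays in $S$, makes $O(d)$ evaluations, runs in time $\mathrm{poly}(n)$, and satisfies $U^2(x,\cdot)=P_g(\cdot\mid S)$.

(b) Start any reversible black-box sampler at $X\sim P_g$. Let $N$ be its expected number of evaluations, averaged over $g$, $X$ and its own randomness. Then

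$$\Pr(X\text{ and }Y\text{ lie in different clusters})\le (2N+16)\,2^{-n}.$$

Like a rejection sampler, $U$ halts almost surely on every target but can be slow on some. The competitor in (b) has the same freedom. The proof of (b) also uses reversibility on targets other than those in (a). This is unavoidable, because $U^2$ happens to be reversible on the targets in (a). Relying on that fact would be a mixing assumption, which is what the Besag-Clifford method is meant to avoid.

Section 1.1 fixes the computational model, Section 1.2 discusses earlier work, and Section 1.3 lists our contributions. Section 2 constructs $U$ and derives the consequences for testing. Section 3 shows that stationarity can itself be exponentially costly, and Section 4 concludes. The longer proofs are in the supplemental material.

### 1.1 Black-box samplers

An algorithm receives a state $x$ with $g(x)>0$. It may evaluate $g$ adaptively at any states, using unlimited randomness and computation, and it must halt almost surely. Its cost is the number of evaluations. It may know the distribution from which $g$ was drawn.

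Metropolis-Hastings, random-scan Gibbs sampling and tempered transitions are reversible black-box samplers. An *exchangeable sampler* returns $M$ draws that are exchangeable with $X\sim P_g$ for every $g$. The parallel and serial methods of Besag and Clifford (1989) are examples. The first draw of an exchangeable sampler defines a reversible sampler.

### 1.2 Related work

Howes (2026) unifies the exchangeable samplers built from a kernel and its reversal. Chikina, Frieze and Pegden (2017) and Barber and Ramdas (2026) obtain weaker error guarantees without joint exchangeability. Forré and Brenner (2026) and Bortolato (2026) study $\widehat E_M$ when the null can be simulated directly. These works take the sampler as given, whereas our lower bounds range over all samplers.

Diaconis, Holmes and Neal (2000) showed that a non-reversible lift can give a quadratic speed-up. Chen, Lovász and Pak (1999) and Eberle and Lörler (2024) showed that lifts can do essentially no better. Most non-reversible algorithms in use are reversed by flipping a velocity (Andrieu and Livingstone, 2021). We know of no earlier superpolynomial separation between stationary and reversible black-box samplers.

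Deterministic moves are not enough for our construction. A map that is computed with few queries and is a permutation for every oracle can be inverted with quadratically many queries (Blum and Impagliazzo, 1987; Rudich, 1988). We get around this with a variant of the search problem of Yamakawa and Zhandry (2024), who apply a random function to each symbol of a codeword. Lemma 2 adapts their classical lower bound, which rests on the list recovery theorem of Guruswami and Rudra (2008).

Lemma 1 combines two known facts. Equality of three bits has polynomial degree two (Nisan and Szegedy, 1994), and limited independence fixes low-degree averages over a code, as used by Jordan et al. (2025). Hiding a graph behind random names follows Childs et al. (2003).

Section 3 uses the $L^2$ argument of Córdoba (1977) for Kakeya sets. It is related in spirit to Ikenmeyer and Pak (2022), who give oracle evidence that some classical inequalities have no efficient injective proof.

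### 1.3 Summary of contributions

1. Among black-box samplers that are correct for every target, reversibility can raise the expected cost of sampling from $\mathrm{poly}(n)$ to order $2^n$ (Theorem 1). In particular, the backward step of Besag and Clifford can be exponentially harder than the forward step (Corollary 1).
2. On most of these targets, a forward-only e-value is cheap and nearly log-optimal against alternatives that condition on a non-negligible union of clusters. No Besag-Clifford e-value of subexponential expected null cost has appreciable e-power against them (Corollary 2).
3. We give e-values that allow a proposal to depend on the data and the target with no Hastings correction, provided that different data points have nearly orthogonal proposals (Proposition 4).
4. On a second family of targets, such an e-value is nearly log-optimal with $O(n)$ evaluations. Every properly weighted black-box sampler limited to $2^n$ evaluations has negligible average e-power there (Theorem 2).

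## 2 A Markov chain that is hard to reverse

It is easy to store one-way pointers in the values of $g$. The difficulty is that following them must preserve $P_g$ for every $g$, including targets in which many pointers lead to one place. We therefore admit a move into a cluster only if it presents a *key*. The number of keys is the same for all targets, which controls the inflow, and yet keys are hard to find.

### 2.1 Keys

Let $s=6(n+3)$ and $\ell=20s$. Let $r$ be the least positive even integer with $r\ge 6n+3s\log_2(120rs)$, so that $r=O(n\log n)$. Let $\mathbb F$ be the smallest field of characteristic two with more than $3r\ell$ elements, and let $\gamma$ generate its multiplicative group. Then $|\mathbb F|\le120rs$, and

$$|\mathbb F|^{s}\,2^{-r/3}\le 2^{-2n}. \tag{1}$$

Let $\mathcal F$ be the set of polynomials over $\mathbb F$ of degree less than $2r\ell$. Each $f\in\mathcal F$ has $3r$ *blocks*, viewed as bit strings:

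$$B_j(f)=\big(f(\gamma^{j\ell}),f(\gamma^{j\ell+1}),\dots,f(\gamma^{j\ell+\ell-1})\big),\qquad 0\le j<3r.$$

Write $b_j(f)$ for the first bit of the block and $c_j(f)$ for the remaining bits. A *table* $\omega$ assigns a bit $\omega(j,c)$ to every cell $(j,c)$, and it defines the signs

$$\sigma_j(f)=(-1)^{\,b_j(f)+\omega(j,\,c_j(f))}.$$

We call $f$ a *key* of $\omega$ if $\sigma_{3i}(f)=\sigma_{3i+1}(f)=\sigma_{3i+2}(f)$ for all $0\le i<r$. Testing whether $f$ is a key requires reading $3r$ cells.

**Lemma 1.** Every table has exactly $4^{-r}|\mathcal F|$ keys.

*Proof.* The indicator that $f$ is a key equals

$$4^{-r}\prod_{i<r}\big(1+\sigma_{3i}\sigma_{3i+1}+\sigma_{3i}\sigma_{3i+2}+\sigma_{3i+1}\sigma_{3i+2}\big).$$

Each nonconstant term in the expansion is a product of at most $2r$ distinct signs. For uniform $f$, any $2r$ blocks are independent and uniform, by polynomial interpolation. Their signs are then independent and uniform, whatever $\omega$ is. Thus all nonconstant terms have mean zero. ∎

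**Lemma 2.** Let $\omega$ be uniformly random. An adaptive algorithm takes at most $2^n$ actions, each of which reads one cell or tests one polynomial. The probability that it tests a key is at most $2^{-2n}$. If it is first given a uniformly random key $f_0$, the same bound holds for testing a key other than $f_0$.

The proof is in Section A.1.

### 2.2 The sampler

Let $\mathcal N=\{0,1\}^{7n}$ be a set of *names*. Let $\mathcal X_0=\mathcal N\times\mathcal F\times\{0,1\}$, identified with $\{0,1\}^{d_0}$ for $d_0=O(n^2\log^2n)$. The state space is $\mathcal X=\mathcal X_0\sqcup\mathcal M$.

The *memory* $\mathcal M$ consists of $d_0$ pointer cells for each $x\in\mathcal X_0$ and the cells of one table for each name. A cell holds the bit $1$ if $g$ is positive there, and $0$ otherwise. Every target thus specifies a table $\omega^v$ for each name $v$. It also specifies a pointer $\pi(x)\in\mathcal X_0$, obtained by adding the pointer bits of $x$ to $x$ modulo two.

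The clusters are $\mathcal M$ and the sets $\{v\}\times\mathcal F\times\{0,1\}$. Let $Z\subset\mathcal F$ consist of the polynomials whose first $2r$ bits vanish, so that $|Z|=4^{-r}|\mathcal F|$.

**Algorithm 1** (the sampler $U$). If $X\in\mathcal M$, return $X$. Otherwise draw $u$ uniformly from $(0,g(X))$, set $x=X$, and repeat the following steps.

1. If $\pi(\pi(x))=x$, replace $x$ by $\pi(x)$.
2. Make one of two moves.
   - If $x=(v,f,0)$, move to $(v,f,1)$.
   - If $x=(v,f,1)$, move to $(v,z,0)$. Here $z$ is uniform on $Z$ if $f$ is a key of $\omega^v$, and uniform on $\mathcal F\setminus Z$ otherwise.
3. If $g(x)>u$, return $x$.

The level $u$ is the auxiliary variable of slice sampling (Neal, 2003).

**Proposition 2.** For every target $g$, Algorithm 1 halts almost surely and leaves $P_g$ invariant.

*Proof.* Step 1 is an involution of $\mathcal X_0$ for every $\pi$. Step 2 is doubly stochastic by Lemma 1. Their composition is therefore a finite doubly stochastic chain. All its states are recurrent, and its first-return kernel $D_u$ on $\{x\in\mathcal X_0:g(x)>u\}$ is again doubly stochastic. For $y\in\mathcal X_0$,

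$$\sum_x g(x)U(x,y)=\int_0^\infty\sum_{x\in\mathcal X_0:\,g(x)>u}D_u(x,y)\,\mathrm du=\int_0^\infty\mathbf 1(g(y)>u)\,\mathrm du=g(y).$$

Memory states are fixed. ∎

### 2.3 The hard targets

Let $H=2^{3n}$, which divides $|Z|$. For $1\le k\le 2^{n+1}+1$, we define a distribution $\mathcal G_k$ on targets.

Choose $kH$ distinct names uniformly at random and call their clusters *active*. Arrange them in $k$ layers of $H$ clusters, with the layers indexed modulo $k$. Give each active cluster an independent uniform table. An active cluster $v$ has $|Z|$ *bulk states* $(v,z,0)$ with $z\in Z$. It also has $|Z|$ *key states* $(v,f,1)$ with $f$ a key of $\omega^v$.

Independently for each layer, match its bulk states to the key states of the next layer. The matching is uniform among those that send exactly $|Z|/H$ bulk states from each cluster to each cluster of the next layer. Let $\pi$ exchange matched states and fix all others. Inactive tables are zero.

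Let $S$ be the set of all bulk states. Set $g=1$ on $S$, set $g=2^{-n}/|\mathcal M|$ on the memory cells that should hold a $1$, and set $g=0$ elsewhere.

The target in Theorem 1 is drawn from $\mathcal G_1$.

*Proof of Theorem 1(a).* The memory has probability at most $2^{-n}$, and the remaining mass is uniform on $S$. Each active cluster has probability at most $1/H$.

From $x\in S$, step 1 reaches a key state, step 2 reaches a uniform bulk state of that cluster, and step 3 stops. This uses $2d_0+3r+2$ evaluations and polynomial-time arithmetic. A uniform bulk state of any cluster is matched into a uniformly distributed active cluster. A second application of $U$ therefore gives a uniform point of $S$. ∎

Part (b) is proved in Section A.2. The idea is that a cheap algorithm cannot distinguish $\mathcal G_1$ from $\mathcal G_k$ with $k$ exponentially large. Under $\mathcal G_k$, it can advance through the layers but cannot retreat, because retreating requires a key. Detailed balance then forces each cheap advance to be offset by an expensive run.

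**Corollary 1.** Suppose a stationary sampler and its time reversal both have black-box implementations, correct for every target. Let $N_+$ and $N_-$ be their expected costs when $g\sim\mathcal G_1$ and $X\sim P_g$. Then the sampler changes cluster with probability at most $(N_++N_-+16)2^{-n}$. In particular, the time reversal of $U$ has expected cost at least $2^n-O(d)$.

*Proof.* The equal mixture of the two samplers is reversible and has the same probability of changing cluster. Apply Theorem 1(b). For $U$, that probability is at least $1-2^{1-n}$. ∎

A whole run of a lifted chain, started with a fresh velocity and projected to $\mathcal X$, counts as one stationary sampler. The corollary thus also covers algorithms that are reversed by a velocity flip.

### 2.4 Consequences for testing

A stationary sampler yields an e-value through the return-time formula of Kac (1947). Starting from $Y_0=X$, iterate the sampler to get $Y_1,Y_2,\dots$. Let $\tau_j$ be the time of the $j$th visit to $A$ after time zero. Put $R_j=\tau_j/j$ if $X\in A$, and put $R_j=0$, with no simulation, otherwise.

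**Proposition 3.** For every target and every $y\in\mathcal X$,

$$\mathbb E^P\Big[\mathbf 1(X\in A)\sum_{0\le i<\tau_j}\mathbf 1(Y_i=y)\Big]\le j\,P(y).$$

Summing over $y$ shows that $R_j$ is an e-variable.

*Proof.* Extend the stationary chain to negative times, and shift the $i$th term by $-i$. It becomes the probability that $Y_0=y$ and that $-i$ is one of the last $j$ visits to $A$ up to time zero. At most $j$ indices qualify. ∎

**Corollary 2.** Let $g\sim\mathcal G_1$ and $Q=P(\cdot\mid A)$, where $A\subset\mathcal X_0$ is a union of clusters with $P(A)>0$.

(a) For every realization of $g$ and every $j\ge2$, the e-variable $R_j$ computed from $U^2$ satisfies

$$\mathbb E^Q[\log R_j]\ge\mathrm{KL}(Q,P)-\frac1{j-1}-2^{1-n}.$$

Its expected cost is $O(dj)$ under $P$ and $O(dj/P(A))$ under $Q$.

(b) Fix an exchangeable sampler with $M$ draws. Let $N$ be its expected cost under the null, averaged over $g$. With probability at least $1-2^{-n/2}$ over $g$, for all such $A$ and all statistics $T$,

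$$\mathbb E^Q[\widehat E_M]\le1+\varepsilon,\qquad \varepsilon=\frac{M(2N+16)}{2^{n/2}P(A)}.$$

The bound $1+\varepsilon$ is preserved by averaging over chains and by betting a fraction of the wealth. Hence $\varepsilon$ also bounds the e-power of the multi-chain e-value of Dombowsky et al. (2026), and the expected growth per observation of their e-process, when these use the given sampler.

As an example, let $A$ be the union of the clusters whose names begin with $\lceil\log_2 n\rceil$ zeros. With high probability, $P(A)$ is of order $1/n$. Then $R_n$ has polynomial expected cost and e-power $\log n-O(1)$. In contrast, $\varepsilon=O(2^{-n/4})$ whenever $M,N\le2^{n/10}$.

## 3 Beyond stationarity

We now enlarge the class of competitors. Following the notion of proper weighting (Liu, 2001), a *weighted sampler* is a black-box algorithm that returns a state $Y$ and a weight $W\ge0$ such that, for every target and $X\sim P_g$,

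$$\mathbb E^P[W\,\mathbf 1(Y=y)]\le P_g(y)\quad\text{for all }y. \tag{2}$$

The weight is then an e-variable. The following all satisfy (2):

- a stationary sampler, with $W=1$;
- $W=\widehat E_M$ or $W=\mathbf 1(\hat p\le\alpha)/\alpha$, with $Y$ uniform among the $M+1$ points;
- $W=R_j$, with $Y$ uniform among $Y_0,\dots,Y_{\tau_j-1}$;
- $T(X)$ times the weight of annealed importance sampling (Neal, 2001) from $Tg$ to $g$, started at $X$, with $Y$ the final state.

Condition (2) accounts for the null mass one state at a time. Validity only requires the total to be right, and the next construction exploits the difference.

Fix $A\subset\mathcal X$. For each $x\in A$, let $\rho_x$ be a proposal mass function, determined in any way by $x$ and $g$. If $X\in A$, draw $Y,Y'$ independently from $\rho_X$ and set

$$E=\frac1{C\,g(X)}\sqrt{\frac{g(Y)\,g(Y')}{\rho_X(Y)\,\rho_X(Y')}} . \tag{3}$$

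Set $E=0$ if $X\notin A$.

**Proposition 4.** If $\sum_{x'\in A}\sum_y\sqrt{\rho_x(y)\rho_{x'}(y)}\le C$ for every $x\in A$, then $E$ is an e-variable for $P_g$.

*Proof.* The Gram matrix of the vectors $\sqrt{\rho_x}$ is symmetric and nonnegative, with row sums at most $C$. Its operator norm is therefore at most $C$, and

$$\sum_{x:\,g(x)>0} g(x)\,\mathbb E[E\mid X=x]\le\frac1C\sum_{x\in A}\big\langle\sqrt{\rho_x},\sqrt g\big\rangle^2\le\sum_y g(y).\qquad∎$$

### 3.1 Example: a hidden line

Let $\mathbb K$ be the field with $2^{4n}$ elements, and let $A$ be a set of $2^{3n}$ *slopes* in $\mathbb K$. The state space is the disjoint union of $A$, the plane $\mathbb K^2$, and $4n$ memory cells for each slope. The cells of $x$, read as in Section 2.2, specify an intercept $t_x\in\mathbb K$.

Let $\rho_x$ be uniform on the line $\{(a,ax+t_x):a\in\mathbb K\}$. Lines with different slopes meet in exactly one point. Proposition 4 thus applies to every target with $C=1+2^{-n}$.

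A *line target* is specified by a nonempty set $I\subset A$ and intercepts $(t_x)_{x\in I}$. It equals $1$ on $I$ and $2^n/|\mathbb K|$ on the union of the corresponding lines. It equals $2^{-n}/(4n)$ on the cells holding the nonzero bits of these intercepts, and zero elsewhere. The alternative is again $Q=P(\cdot\mid A)$.

**Theorem 2.** (a) The e-variable (3) is valid for every target on this space and uses at most $4n+3$ evaluations. For every line target, $E=2^n/(1+2^{-n})$ almost surely under $Q$, and

$$\mathbb E^Q[\log E]\ge\mathrm{KL}(Q,P)-3\cdot2^{-n}.$$

(b) Let $g$ be a line target with a single slope and intercept, chosen independently and uniformly, and let $X\sim Q$. Averaged over $g$, every weighted sampler satisfies

$$\mathbb E\big[W\,\mathbf 1(\text{at most }2^n\text{ evaluations are made})\big]\le1+5\cdot2^{-n}.$$

A weighted sampler limited to $2^n$ evaluations therefore has average e-power at most $5\cdot2^{-n}$, against about $n\log2$ for (3). The states here have $O(n)$ bits, so this gap is exponential in the dimension. Unlike Corollary 2, part (b) restricts the cost only under the alternative. It also covers procedures that abandon the simulation when the data look unpromising.

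## 4 Discussion

Exchangeability, proper weighting and validity are successively weaker requirements. When they must hold for every target, each relaxation can save exponentially many evaluations. The failure of every affordable Besag-Clifford test therefore does not show that a testing problem is hard, or even that assumption-free MCMC is slow for it.

Our targets are built for the proofs, and we make no claim that such gaps occur for products of experts or Boltzmann machines. It would be useful to identify classes of models on which reversible samplers lose only a polynomial factor.

Two further questions remain open. Theorem 1 gives a lower bound of $2^{\Omega(\sqrt d/\log d)}$ in terms of the dimension, and we have not obtained $2^{\Omega(d)}$. We also do not know whether it holds for a stationary sampler whose cost is polynomially bounded on all targets.

## Supplemental material

## A Proofs

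### A.1 Proof of Lemma 2

We need a special case of the list recovery theorem of Guruswami and Rudra (2008). We include their argument so that the constants can be checked.

**Lemma 3.** Let $\Lambda_0,\dots,\Lambda_{3r-1}\subset\mathbb F^\ell$ each have at most $2^{n+2}$ elements. At most $|\mathbb F|^s$ polynomials $f\in\mathcal F$ satisfy $B_j(f)\in\Lambda_j$ for at least $5r/2$ indices $j$.

*Proof.* Put $\kappa=2r\ell$, $\mu=19s$ and

$$\Delta=\mu\cdot\tfrac{5r}2(\ell-s)=\tfrac{361}{16}s\kappa .$$

Consider the points $(\gamma^{j\ell+i},\beta_i,\dots,\beta_{i+s-1})$, where $(\beta_0,\dots,\beta_{\ell-1})\in\Lambda_j$ and $0\le i<\ell-s$. There are fewer than $\kappa2^{n+3}$ of them. Vanishing with multiplicity $\mu$ at one point imposes $\binom{\mu+s}{s+1}\le(20s)^{s+1}/(s+1)!$ linear conditions on a polynomial $\Psi(t,y_1,\dots,y_s)$.

Allow the monomials $t^ay_1^{e_1}\cdots y_s^{e_s}$ with $a+\kappa\sum_i e_i<\Delta$. Their number is at least the volume of the corresponding simplex, which is

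$$\frac{\Delta^{s+1}}{(s+1)!\,\kappa^s}=\kappa\Big(\frac{361}{320}\Big)^{s+1}\frac{(20s)^{s+1}}{(s+1)!}.$$

Since $(361/320)^6>2$ and $s=6(n+3)$, this exceeds the number of conditions. A nonzero $\Psi$ satisfying all of them therefore exists. Its degree in each $y_i$ is less than $\Delta/\kappa<|\mathbb F|$.

If $f$ qualifies, then $\Psi(t,f(t),f(\gamma t),\dots,f(\gamma^{s-1}t))$ has degree less than $\Delta$ and at least $\Delta$ roots counted with multiplicity. It is therefore zero.

The polynomial $\phi(t)=t^{|\mathbb F|-1}-\gamma$ is irreducible, because the Frobenius map multiplies each of its roots by $\gamma$. Also, $f(\gamma t)\equiv f(t)^{|\mathbb F|}$ modulo $\phi$. Divide $\Psi$ by the largest power of $\phi$ that divides it, reduce modulo $\phi$, and substitute $y_i=y^{|\mathbb F|^{i-1}}$. The result is a nonzero polynomial in $y$ of degree less than $|\mathbb F|^s$ over the field $\mathbb F[t]/(\phi)$. Each qualifying $f$ is a root. These roots are distinct because $\deg f<\deg\phi$. ∎

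*Proof of Lemma 2.* Cells are read one at a time, and a test reads all $3r$ cells of its polynomial. If $f_0$ is given, we regard its cells as read at the start. By Lemma 1, $(\omega,f_0)$ is uniform over the pairs in which $f_0$ is a key of $\omega$. In both versions of the lemma, the unread cells are thus independent uniform bits given the history.

Call $f$ *heavy* once $5r/2$ of its cells have been read. No $f\ne f_0$ is heavy at the start. Indeed, each cell shared with $f_0$ supplies $\ell-1$ roots of $f-f_0$, and $\frac{5r}2(\ell-1)\ge2r\ell$.

At the moment $f$ becomes heavy, exactly $r/2$ of its signs are unread. A triple with $i$ unread signs is constant with conditional probability at most $2^{-\min(i,2)}\le2^{-2i/3}$. Hence, for $f\ne f_0$,

$$\Pr(f\text{ becomes heavy and is a key})\le2^{-r/3}\Pr(f\text{ becomes heavy}).$$

For each $j$, at most $2^n+1$ cells $(j,c)$ are ever read, and each corresponds to two block values. By Lemma 3, at most $|\mathbb F|^s$ polynomials become heavy in any run. Every tested polynomial becomes heavy. Summing the display over $f$ and applying (1) completes the proof. ∎

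### A.2 Proof of Theorem 1(b)

Put $L=2^n$. Until the last step, $X$ is uniform on $S$.

**Step 1: probes.** Every state, including a memory cell, carries one name. We replace each evaluation by a more informative *probe*. A probe at a table cell returns its bit. A probe at $x\in\mathcal X_0$, or at one of its pointer cells, counts as a probe at $x$ and returns both $g(x)$ and $\pi(x)$. The sampler's output is treated as a final probe.

If the sampler requests an $L$th evaluation, we stop observing it and call the run *long*. At most $L$ probes are observed.

**Step 2: an ideal experiment.** The following experiment does not depend on $k$. It keeps a list of *discovered* clusters, together with their tables, which are hidden from the sampler. Initially there is one such cluster, with a uniform name and table, and $X$ is uniform among its bulk states. A name is *seen* if it has been discovered or probed. Probes are answered as follows.

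- A probe with an undiscovered name is answered as for an inactive cluster.
- The first probe at a bulk state $x$ of a discovered cluster discovers a new cluster. It receives a uniform unseen name $v$, a fresh uniform table, and a uniform key $f$ of that table. We match $x$ with $(v,f,1)$, which we call the *entrance* of the new cluster.
- A probe at a key state of a discovered cluster, other than its entrance, ends the experiment with a *break*. The initial cluster has no entrance.
- All other answers are determined by the tables and matches already drawn.

We claim that a break has probability at most $2^{-n}$. Fix $i\le L$. The whole experiment can be simulated by an algorithm as in Lemma 2, whose table is that of the $i$th discovered cluster. Its given key is the entrance of that cluster, if there is one. Each probe needs at most one action. A break in this cluster thus has probability at most $2^{-2n}$. At most $L$ clusters are discovered before the last probe, which proves the claim.

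Let $\lambda$ be the probability that the ideal run is long with no earlier break. Let $a$ be the probability that it is not long, has no break, and outputs a bulk state of a discovered cluster other than the initial one.

**Step 3: coupling.** Run the sampler on $g\sim\mathcal G_k$, where $k\le2L+1$. Say that a *mishap* occurs if a probe uses the name of an undiscovered active cluster. A mishap also occurs if a newly revealed pointer from a bulk state leads to an already discovered cluster.

Consider a history with no mishap or break. Condition on it, and also on the positions and full tables of the discovered clusters. The names of the remaining active clusters are then a uniform injection into the unseen names. Their tables are still independent and uniform, because the number of matchings consistent with the history does not depend on them, by Lemma 1. The matchings are uniform among the consistent ones.

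An unseen name is active with conditional probability at most $kH/(2^{7n}-L)\le2^{-2n}$.

Next, consider a new probe at a bulk state of a discovered cluster. By symmetry among the unrevealed bulk states of that cluster, each undiscovered cluster of the next layer receives the pointer with probability at least $1/H$. A mishap therefore has probability at most $L/H=2^{-2n}$. Given no mishap, the new cluster has a uniform unseen name and a uniform table. By symmetry among its key states, its entrance is also uniform.

Thus each probe causes a mishap with conditional probability at most $2^{-2n}$, and otherwise follows the ideal law. We can couple the two experiments so that they agree until the ideal one ends, except with probability $2^{-n}$.

Suppose they agree and the run is neither long nor broken. Then an output in $S$ lies in a discovered cluster. That cluster is either the initial one or is between $1$ and $L$ layers ahead of it, modulo $k$.

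**Step 4: detailed balance.** Take $k=2L+1$. Let $F_+$ be the event that $Y\in S$ is between $1$ and $L$ layers ahead of $X$. Define $F_-$ in the same way with "behind". These events are disjoint, and Steps 2 and 3 give

$$\Pr(F_+)\ge a-2^{-n},\qquad\Pr(F_-)\le\lambda+2\cdot2^{-n}.$$

For each $g$, reversibility makes the sampler's transition probabilities symmetric on $S$, where $g$ is constant. Hence $\Pr(F_+)=\Pr(F_-)$, and

$$a\le\lambda+3\cdot2^{-n}. \tag{4}$$

**Step 5: conclusion.** Take $k=1$, and let $F$ be the event that $Y\in S$ lies outside the cluster of $X$. By Steps 2 and 3 and equation (4),

$$\Pr(F)\le a+\lambda+2\cdot2^{-n}\le2\lambda+5\cdot2^{-n}.$$

The uniform law on $S$ is within total variation $2^{-n}$ of $P_g$. Markov's inequality and the coupling therefore give $\lambda\le(N+2)2^{-n}$.

Finally, let $X\sim P_g$. Each of $X$ and $Y$ lies outside $S$ with probability at most $2^{-n}$. The probability of changing cluster is thus at most $\{2(N+2)+5+2\}2^{-n}\le(2N+16)2^{-n}$. ∎

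### A.3 Proof of Corollary 2

(a) Let $\theta=P(A\mid S)=P(A)/P(S)$. From any state of $S$, the iterates of $U^2$ are independent and uniform on $S$. Hence $\tau_j$ is negative binomial, with mean $j/\theta$ and $\mathbb E^Q[(j-1)/(\tau_j-1)]=\theta$. This gives both cost bounds. By Jensen's inequality,

$$\mathbb E^Q[\log R_j]\ge-\log\mathbb E^Q[j/\tau_j]\ge\log\frac1\theta-\log\frac j{j-1}.$$

The claim follows because $\log(1/\theta)=\mathrm{KL}(Q,P)+\log P(S)$ and $\log P(S)\ge-2^{1-n}$.

(b) Apply Theorem 1(b) to the first draw, and then apply Markov's inequality over $g$. With probability at least $1-2^{-n/2}$, the null probability that $Y^{(1)}$ changes cluster is at most $(2N+16)2^{-n/2}$. Dividing this by $P(A)$ bounds $Q(Y^{(1)}\notin A)$. Proposition 1 completes the proof. ∎

### A.4 Proof of Theorem 2

(a) Validity follows from Proposition 4. The algorithm evaluates $g$ at $X$, $Y$, $Y'$ and $4n$ memory cells. On a line target, substitution in (3) gives $E=2^n/(1+2^{-n})$ for $X\in I$. The total mass is at most $|I|(2^n+2)$, so $\mathrm{KL}(Q,P)\le\log(2^n+2)$. The loss of e-power is at most $\log(1+2^{1-n})+\log(1+2^{-n})\le3\cdot2^{-n}$.

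(b) Call a run *short* if it makes at most $2^n$ evaluations. Multiplying (2) by the total mass gives, for every target,

$$\sum_{x:\,g(x)>0} g(x)\,\mathbb E[W\mathbf 1(Y=y)\mid X=x]\le g(y). \tag{5}$$

On a single-slope target, the mass off the line is at most $1+2^{-n}$. By (5), outputs off the line contribute at most this amount to $\mathbb E^Q[W]$. It remains to bound the contribution of short runs that end on the line.

For $x\in A$ and $y\in\mathbb K^2$, let $g_{x,y}$ be the single-slope target whose line has slope $x$ and passes through $y$. On that target, define

$$w(x,y)=\mathbb E[W\mathbf 1(Y=y,\ \text{short})\mid X=x].$$

Fix $y$. Form $I$ by including each slope independently with probability $\theta=2^{-n-1}$. Let $g_I$ be the line target in which all these lines pass through $y$. An empty $I$ contributes zero below.

Fix $x$ and the sampler's random seed, and suppose the run from $x$ on $g_{x,y}$ is short. Assume $x\in I$. Then $g_I$ and $g_{x,y}$ agree at $y$. At any other state, they can differ only if one particular slope other than $x$ belongs to $I$. This is clear for slopes and memory cells, and a point of the plane other than $y$ lies on only one line through $y$.

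The run is therefore reproduced on $g_I$ whenever $I$ contains $x$ and avoids at most $2^n$ specified other slopes. This event has probability at least $\theta(1-2^n\theta)=\theta/2$. Averaging (5) over $I$ yields

$$\frac\theta2\sum_{x\in A}w(x,y)\le\frac{2^n}{|\mathbb K|}.$$

Summing $w(x,y)$ over $y\in\mathbb K^2$ is the same as summing over all intercepts and all points of the resulting line. The average contribution of short runs that end on the line is thus

$$\frac1{|A||\mathbb K|}\sum_{x\in A}\sum_{y\in\mathbb K^2}w(x,y)\le\frac{2^{n+1}}{\theta|A|}=4\cdot2^{-n}.$$

Adding the two contributions gives $1+5\cdot2^{-n}$. ∎
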